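\documentclass[pra,twocolumn,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\SEP}{\operatorname{SEP}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Quantum capacity limits the lifetime of entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A channel with zero quantum capacity cannot carry qubits reliably, but it can still carry entanglement and even secret key. In this paper, we show that such entanglement is short-lived, whatever error correction is applied. A composition of $T$ zero-capacity channels on systems of dimension at most $d$ is within $O(\sqrt{(\log d)/T})$ of an entanglement-breaking channel in diamond norm. If each channel still has zero capacity when used alongside its complex conjugate, then only the input and output dimensions matter, and the resulting bound of order $\log d$ steps is optimal. We deduce a dichotomy for a memory of $n$ qudits, each exposed to the same arbitrary noise channel. With the best error correction, entanglement lives at least exponentially long in $n$ if the quantum capacity is positive, and at most linearly long otherwise. For antidegradable noise the lifetime is at most logarithmic, and 50\% erasure noise attains this order. We also show that, for noise invariant under complex conjugation and storage times superlinear but subexponential in $n$, the optimal distillable key per qudit tends to the quantum capacity.
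\end{abstract}

\maketitle

\textit{Introduction}---Quantum memories and repeaters are built to protect entanglement against noise that acts again and again. The weakest benchmark for such a device is that it should be distinguishable from one that measures its input and stores the classical outcome, that is, from an entanglement-breaking channel \cite{HSR03}. It is therefore natural to ask for which noise an error-corrected device can pass this benchmark for a long time.

Kaur, Das, Wilde, and Winter used extendibility to bound how well a finite processor can preserve \emph{maximally} entangled states \cite{KDWW19}. That task is governed by the quantum capacity $Q$, for which the strong converse is now known \cite{KBKBW26,CT26}. Results of this kind do not answer our question, because a channel with $Q=0$ can be far from classical. It can distribute secret key \cite{HHHO05}, and it can transmit qubits with the help of another zero-capacity channel \cite{SY08}. One could imagine a code that protects such entanglement for a very long time without ever protecting a qubit.

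In this paper, we first rule this out. A chain of zero-capacity channels in dimension at most $d$ is nearly entanglement breaking after $O(\log d)$ steps (Theorem~\ref{thm:main}). The channels may all be different, and nothing is assumed about them besides $Q=0$. We then prove a stronger bound for extendible channels (Theorem~\ref{thm:ext}), and a bound on the amount of entanglement that survives when the capacity is positive (Theorem~\ref{thm:rate}). Finally, we apply these results to memories and repeaters. In particular, under independent and identical noise, positive quantum capacity is necessary and sufficient for a memory to hold entanglement for a time superlinear in its size.

The closest earlier results are of two kinds. Fawzi, M\"uller-Hermes, and Shayeghi proved that the storage time of $n$ error-corrected qubits under nonunitary noise is at most exponential in $n$, and that the overhead of fault tolerance is at least $1/Q$ \cite{FMS22}; see \cite{MPS26,HGNW26} for related bounds. Other work concerns channels with positive partial transpose (PPT), which are special zero-capacity channels. The conjecture that the square of a PPT channel breaks entanglement \cite{CMW19} is false \cite{OAI26}, and no fixed higher power suffices \cite{PPTk}. Powers of a given PPT channel do eventually break entanglement \cite{KMP18,Park26}, and two PPT links already destroy secret key \cite{BTH26,DBH26}. Our argument cannot rely on an algebraic condition such as PPT, since the zero-capacity channels have no known algebraic description and are not closed under tensor products \cite{SY08}.

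Complete proofs are given in the appendices. Besides standard facts, they use two recent theorems on separable states \cite{GYZ27,Yang26}, which are stated in Appendix~\ref{app:pre}.

\textit{Chains of channels}---All systems are finite dimensional, $d\geq2$, and information is measured in nats. The symbol $\kappa$ denotes a universal constant whose value may change from line to line. A \emph{chain} is a sequence of channels $\Lambda_t:B_{t-1}\to B_t$ for $t=1,\dots,T$, and we write
\[
\Lambda_{[T]}=\Lambda_T\circ\cdots\circ\Lambda_1 .
\]
We quantify the ability of a channel to preserve entanglement by
\[
\delta(\Lambda)=\min_{\Theta\ \text{entanglement breaking}}\tfrac12\|\Lambda-\Theta\|_\diamond .
\]
This quantity does not increase under pre- or postprocessing. If it is small, then no input and no joint measurement on output and reference can tell $\Lambda$ from a classical device with appreciable advantage.

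The complex conjugate of $\Lambda$ is the channel $\bar\Lambda(X)=\overline{\Lambda(\bar X)}$. We call $\Lambda$ \emph{real} if $\bar\Lambda=\Lambda$ in suitable bases, in which case $Q(\Lambda\otimes\bar\Lambda)=2Q(\Lambda)$. Pauli, erasure, and amplitude-damping channels are real.

We call a point-to-point channel \emph{$k$-extendible} if it is the common marginal of a channel with $k$ outputs. Its outputs are then the $k$-extendible states considered in \cite{KDWW19}. The two-extendible channels are the antidegradable ones.

\textit{Zero-capacity chains}---Our main result is the following.

\begin{theorem}\label{thm:main}
A chain satisfies
\begin{equation}\label{eq:main}
\delta(\Lambda_{[T]})\leq\kappa\sqrt{\frac{\ln d}{T}}
\end{equation}
under either of the following hypotheses.

(a) For all $t$, $Q(\Lambda_t)=0$, and all of $B_0,\dots,B_T$ have dimension at most $d$.

(b) For all $t$, $Q(\Lambda_t\otimes\bar\Lambda_t)=0$, and $B_0$ and $B_T$ have dimension at most $d$. The intermediate dimensions are arbitrary.
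\end{theorem}

The capacity condition in (b) holds for every antidegradable channel, every PPT channel, and every real channel with zero capacity.

Under (b), order $\log d$ steps can be necessary. Let $d=2^{T+1}$, and let $B_t$ be the antisymmetric subspace of $2^{T+1-t}-1$ particles of dimension $d$, so that $\dim B_0=\dim B_T=d$. Let $\Lambda_t$ discard the surplus particles. It discards more particles than it keeps, and so it is antidegradable. Starting from the antisymmetric state of $d$ particles, with one kept as a reference, the chain produces the two-particle antisymmetric state \cite{CSW12}. A separable state has weight at most $1/2$ on the antisymmetric subspace, and hence $\delta(\Lambda_{[T]})\geq1/2$.

The proof of Theorem~\ref{thm:main} has three steps. First, we show that zero capacity implies an uncertainty relation: an observable that is transmitted with little added noise nearly commutes with the output state. Second, a long chain contains links at which almost no mutual information is lost. At such a link, the observables that describe the beginning and the end of the chain are transmitted with little noise, and so they can be read out with little disturbance. Third, two parties who read out local systems without disturbing their shared state can only produce a nearly separable state. Each step is dimension free. The factor $\ln d$ is the total mutual information available to be lost.

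\textit{Extendible channels}---One $k$-extendible channel is guaranteed to be nearly entanglement breaking only when $k$ is polynomially large in the dimension \cite{CKMR07}. Indeed, the composite channel in the example above is $(d-1)$-extendible. For two extendible channels in series, a logarithmic $k$ is enough, provided that the intermediate dimension is also bounded.

We say that the input of a channel has \emph{quantum dimension} at most $d$ if it consists of a system of dimension at most $d$ and a classical register of any size, which the channel measures.

\begin{theorem}\label{thm:ext}
Let $\Lambda_1$ and $\Lambda_2$ be $k$-extendible channels whose inputs have quantum dimension at most $d$. Then
\[
\delta(\Lambda_2\circ\Lambda_1)\leq4\sqrt{\frac{\ln d}{k}} .
\]
\end{theorem}

This follows by a short chain-rule argument from Yang's theorem \cite{Yang26}. A composition of $\ell$ antidegradable channels is $2^\ell$-extendible. Thus $O(\log\log d)$ antidegradable steps suffice when the quantum dimension is at most $d$ throughout.

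\textit{Channels with positive capacity}---When the capacity is positive, we can bound how much entanglement survives. Recall that the squashed entanglement $E_{\rm sq}(G;B)$ is half the infimum of $I(G;B|E)$ over extensions of the state \cite{CW04}, and that it bounds the two-way distillable key from above \cite{CEHHOR07}.

\begin{theorem}\label{thm:rate}
Let the input of a chain have quantum dimension at most $d$. For every initial state shared with a reference $G$, the final state satisfies
\[
E_{\rm sq}(G;B_T)\leq\frac12\max_tQ(\Lambda_t\otimes\bar\Lambda_t)+\kappa\sqrt{\frac{(\ln d)^3}{T}}+1 .
\]
\end{theorem}

\textit{Limitations on memories and repeaters}---Consider $n$ qudits of dimension $q$, each exposed to a noise channel $\mc N$ in every round. Between rounds we allow arbitrary noiseless channels $\mc C_t$ on the $n$ qudits. These may use fresh ancillas, measurements, and unlimited computation. After $T$ rounds the memory has implemented
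\[
\mc M_T=\mc N^{\otimes n}\circ\mc C_{T-1}\circ\cdots\circ\mc C_1\circ\mc N^{\otimes n}.
\]
The \emph{lifetime} $L_{\mc N}(n)$ is the supremum of those $T$ for which some corrections achieve $\delta(\mc M_T)\geq1/4$, and it is zero if there is no such $T$. We call a memory \emph{classically assisted} if it also keeps a noiseless classical register of any finite size.

\begin{corollary}\label{cor:life}
Let $\mc N$ be any channel on a qudit.

(i) If $Q(\mc N)>0$, then $L_{\mc N}(n)\geq e^{cn}$ for some $c>0$ and all large $n$.

(ii) If $Q(\mc N)=0$, then $L_{\mc N}(n)\leq\kappa n\ln q$.

(iii) If $\mc N$ is antidegradable, then $L_{\mc N}(n)\leq2\log_2(n\ln q)+17$, even with classical assistance. For 50\% erasure noise, $L_{\mc N}(n)\geq\lfloor\log_2n\rfloor$.
\end{corollary}

Theorem~\ref{thm:main}(b) adds that extra hardware does not help when $Q(\mc N\otimes\bar{\mc N})=0$. If a $d$-dimensional system is encoded, stored for $T$ rounds, and decoded, then the resulting channel obeys \eqref{eq:main} for every $n$, even with classical assistance.

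Next, let $K_{\mc N}(n,T)$ be the largest two-way distillable key between a reference and the memory after $T$ rounds. The optimization is over initial states and corrections, with or without classical assistance.

\begin{corollary}\label{cor:key}
Let $\mc N$ be real, and let $T_n/n\to\infty$ and $(\ln T_n)/n\to0$. Then $K_{\mc N}(n,T_n)/n\to Q(\mc N)$.
\end{corollary}

In this regime, the best way to preserve secrecy is to store qubits in a quantum code.

Lastly, consider a repeater line in which all stations may use two-way classical communication. Call a state \emph{undistillable} if no entanglement can be distilled from its copies by local operations and classical communication (LOCC).

\begin{corollary}\label{cor:rep}
Let $T+1$ stations on a line be joined by $T$ independent undistillable states with local dimensions at most $d$. Every state that LOCC can establish between the two end stations, even with postselection, is within trace distance $\kappa\sqrt{(\ln d)/T}$ of a separable state.
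\end{corollary}

Hence delivering a state at constant distance from the separable set takes $\Omega(T)$ qubits per link. This covers all bound entangled links, including those with negative partial transpose \cite{Faisal26}.

\textit{Discussion}---We have shown that the quantum capacity, although defined through the transmission of qubits, also decides whether a memory can preserve any appreciable entanglement for long. Under independent and identical noise, the lifetime is either at most linear or at least exponential in the size of the memory.

Several questions remain. We do not know whether the linear bound in Corollary~\ref{cor:life}(ii) is ever attained, or whether the lifetime is logarithmic for all zero-capacity noise. We also do not know whether the decay in \eqref{eq:main} becomes exponential once $T\gg\log d$. Finally, it would be interesting to remove the conjugate channel from Theorems~\ref{thm:main}(b) and~\ref{thm:rate}.

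\appendix

\section{Conventions and quoted results}\label{app:pre}

We write $\langle X,Y\rangle=\Tr X^\dagger Y$ and omit identity factors. When $x$ acts on $RB$ and $\xi$ does not act on $R$, the norm $\|\xi\|_2$ is evaluated without $R$. Thus $\Tr_Rx^\dagger x\leq c^2I$ implies $\|x\xi\|_2\leq c\|\xi\|_2$.

A copy of $B$ is denoted by $\bar B$. We identify an operator $X$ with the vector $|X\rangle=\sum_{ij}X_{ij}|j\rangle_{\bar B}|i\rangle_B$, so that $(\bar U\otimes V)|X\rangle=|VXU^\dagger\rangle$. The complex conjugate of a state on $\bar AB$ is regarded as a state on $A\bar B$.

The root fidelity is $f(\alpha,\alpha')=\|\sqrt\alpha\sqrt{\alpha'}\|_1$, and it is attained by the outcome distributions of some measurement \cite{FC95}. The Bures metric $\Delta=\sqrt{2-2f}$ is the least distance between purifications. It contracts under channels and satisfies $\frac12\|\alpha-\alpha'\|_1\leq\Delta(\alpha,\alpha')$. We use the Araki--Yamagami inequality \cite{AY81},
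\begin{equation}\label{eq:AY}
\|\sqrt{XX^\dagger}-\sqrt{YY^\dagger}\|_2\leq\sqrt2\,\|X-Y\|_2 ,
\end{equation}
which in particular gives $\|\sqrt\alpha-\sqrt{\alpha'}\|_2\leq\sqrt2\,\Delta(\alpha,\alpha')$.

For a Hermitian bipartite operator $M$, let $h(M)=\max_{\tau\in\SEP}\Tr M\tau$, where $\SEP$ is the set of separable states. In tensor products, the factors are grouped by party. We need two recent results.

The first is due to Guo, Yao, and Zhou \cite[Theorem~1]{GYZ27} and independently to Nilsson (see \cite[Lemma~2.1]{Yang26}). For every $M\geq0$ and $m\geq1$,
\begin{equation}\label{eq:mult}
h\big((M\otimes\bar M)^{\otimes m}\big)\leq h(M^2)^m .
\end{equation}

The second is used only for Theorem~\ref{thm:ext}. By \cite[Theorem~1.1]{Yang26}, for every state on $GG'BB'$, the difference $I(GG';BB')-I(G';B')$ is at least the measured relative entropy from its marginal $\omega_{GB}$ to $\SEP$. The measured relative entropy is at least $-2\ln f\geq\Delta^2$, and so
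\begin{equation}\label{eq:yang}
\Delta(\omega_{GB},\SEP)^2\leq I(GG';BB')-I(G';B').
\end{equation}

The following standard argument lets us pass from states to channels.

\begin{lemma}\label{lem:diamond}
If $\Delta\big((\id\otimes\Lambda)(\proj{\sqrt\rho}),\SEP\big)\leq\eta$ for every full-rank input state $\rho$, then $\delta(\Lambda)\leq2\eta$.
\end{lemma}

\begin{proof}
Fix $\rho$ and $\eta'>\eta$. Choose a full-rank separable state $\tau$ within Bures distance $\eta'$ of the output, and let $\tau_1$ be its marginal on the reference. The operator $O=\tau_1^{-1/2}(\tau_1^{1/2}\bar\rho\,\tau_1^{1/2})^{1/2}\tau_1^{-1/2}$ satisfies $O\tau_1O=\bar\rho$ and
\[
\Delta(O\tau O,\tau)\leq\|(O-I)\sqrt\tau\|_2=\Delta(\bar\rho,\tau_1)\leq\eta' .
\]
The separable state $O\tau O$ has marginal $\bar\rho$, so it equals $(\id\otimes\Theta)(\proj{\sqrt\rho})$ for an entanglement-breaking channel $\Theta$. Hence the function
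\[
g(\rho,\Theta)=\tfrac12\|(\id\otimes(\Lambda-\Theta))(\proj{\sqrt\rho})\|_1
\]
obeys $\min_\Theta g(\rho,\Theta)\leq2\eta$, and by continuity this holds for all $\rho$. The function is convex in $\Theta$. It is concave in $\rho$, being the maximum of $\Tr JP$ over $0\leq P\leq\bar\rho\otimes I$, where $J$ is the Choi operator of $\Lambda-\Theta$. The minimax theorem completes the proof.
\end{proof}

\section{An uncertainty relation from zero capacity}

For a channel $\Lambda:A\to B$ and a Hermitian operator $L$ on $RB$, where $R$ is any reference system, the added noise is
\[
\nu(L)=\Lambda^\dagger(L^2)-\Lambda^\dagger(L)^2\geq0 .
\]

\begin{lemma}\label{lem:unc}
If $Q(\Lambda)=0$, then for every such $L$ and every $\tau\geq0$ on $A$,
\[
\|[L,\sqrt{\Lambda(\tau)}]\|_2^2\leq40\Tr[\tau\,\nu(L)] .
\]
\end{lemma}

The proof compares how well the receiver and the environment can discriminate two pure inputs. State discrimination is also used in \cite{Gauss26}, to show that certain Gaussian channels have positive capacity.

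\begin{proof}
Let $V:A\to BE$ be a Stinespring isometry. For pure inputs $\psi$ and $\psi'$, let $f_B$ and $f_E$ be the root fidelities of their images on $B$ and on $E$.

Send the equal mixture of $\psi^{\otimes m}$ and $\psi'^{\otimes m}$. Since these states are pure, the coherent information is the difference $\chi_B-\chi_E$ of the two Holevo quantities. It is nonpositive because $Q(\Lambda)=0$ \cite{Dev05}. Work in bits for the moment, and recall that the binary entropy satisfies $h_2(p)\leq2\sqrt{p(1-p)}$. A measurement attaining the fidelity gives $\chi_B\geq1-f_B^m$. Passing to optimal purifications gives $\chi_E\leq h_2((1-f_E^m)/2)\leq\sqrt{1-f_E^{2m}}$. Therefore
\[
(1-f_B^m)^2\leq2m(1-f_E).
\]
If $f_B<1$, take $m=\lceil1/(1-f_B)\rceil\leq2/(1-f_B)$, so that $f_B^m\leq1/e$. In all cases we obtain
\begin{equation}\label{eq:twostate}
1-f_B\leq11(1-f_E).
\end{equation}

Now let $R$ be trivial and $\tau=\psi$ be pure. Put $\sigma=\Lambda(\psi)$, $L'=\Lambda^\dagger(L)$, and $\eta=\|(LV-VL')|\psi\rangle\|$, so that $\eta^2=\Tr\psi\,\nu(L)$. For $|\psi'\rangle=e^{i\vartheta L'}|\psi\rangle$,
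\[
\|V|\psi'\rangle-e^{i\vartheta L}V|\psi\rangle\|\leq|\vartheta|\eta+O(\vartheta^2).
\]
The unitary $e^{i\vartheta L}$ does not affect $E$, so the images of $\psi$ and $\psi'$ on $E$ are within this Bures distance. By \eqref{eq:twostate} and the triangle inequality,
\[
\Delta(e^{i\vartheta L}\sigma e^{-i\vartheta L},\sigma)\leq(1+\sqrt{11})|\vartheta|\eta+O(\vartheta^2).
\]
Applying \eqref{eq:AY} and letting $\vartheta\to0$ gives $\|[L,\sqrt\sigma]\|_2^2\leq2(1+\sqrt{11})^2\eta^2\leq40\eta^2$.

The map $\sigma\mapsto\|[L,\sqrt\sigma]\|_2^2$ is homogeneous and convex \cite{Lieb73}, which extends the bound to all $\tau\geq0$. For general $R$, expand $L$ in an orthonormal basis of Hermitian operators on $R$ and add the bounds for the coefficients.
\end{proof}

\section{Links that lose little information}

A \emph{link} is a channel $\Lambda:A\to B$ together with full-rank states $\rho_A$ and $\rho_B=\Lambda(\rho_A)$. Let $V_e$ be Kraus operators of $\Lambda$. The Petz channel $\mc P:B\to A$ has Kraus operators $W_e=\rho_A^{1/2}V_e^\dagger\rho_B^{-1/2}$. For an operator $X$ on $RA$ or $RB$ and real $r$, we write $X(r)=\rho^{ir}X\rho^{-ir}$, with $\rho=\rho_A$ or $\rho_B$ respectively.

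For $X$ on $RA$ and $Y$ on $RB$, define
\begin{align*}
\Gamma(X,Y)&=\sum_e\|V_eX-YW_e^\dagger\|_2^2,\\
\mc E(X,Y)&=\int_{\mathbb R}\beta(r)\,\Gamma(X(r),Y(r))\,dr,
\end{align*}
where $\beta(r)=2/\cosh(2\pi r)$ is a probability density. The function $N(Y)=\min_X\Gamma(X,Y)$ is a positive semidefinite quadratic form. Since $\sqrt{\rho_B}W_e^\dagger=V_e\sqrt{\rho_A}$, every Hermitian $L$ satisfies
\begin{equation}\label{eq:Nnu}
N(L\sqrt{\rho_B})=\Tr[\rho_A\nu(L)],
\end{equation}
with the minimum attained at $X=\Lambda^\dagger(L)\sqrt{\rho_A}$.

We use the Poisson formula for a bounded harmonic function $u$ on the closed strip $0\leq\operatorname{Re}z\leq\frac12$. For $0<a<\frac12$,
\begin{gather}
u(a)=\int\big[P_a^-(r)u(ir)+P_a^+(r)u(\tfrac12+ir)\big]dr,\label{eq:poisson}\\
P_a^\pm(r)=\frac{\sin2\pi a}{\cosh2\pi r\pm\cos2\pi a}.\nonumber
\end{gather}
Let $\mc K(X)=\rho_B^{-1/4}\Lambda(\rho_A^{1/4}X\rho_A^{1/4})\rho_B^{-1/4}$, which is a completely positive map. For Hermitian $X$ and $Y$ we claim that
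\begin{equation}\label{eq:KMS}
\mc E(X,Y)=\|X\|_2^2+\|Y\|_2^2-2\langle Y,\mc K(X)\rangle .
\end{equation}
Indeed, put $\phi(z)=\Tr[Y\rho_B^{-z}\Lambda(\rho_A^zX\rho_A^{1/2-z})\rho_B^{z-1/2}]$. Expanding the square gives
\[
\Gamma(X(r),Y(r))=\|X\|_2^2+\|Y\|_2^2-2\operatorname{Re}\phi(ir).
\]
Moreover $\phi(\frac12+ir)=\overline{\phi(ir)}$, so \eqref{eq:poisson} at $a=\frac14$ yields \eqref{eq:KMS}.

Call a state $\omega$ on $RB$ with marginal $\rho_B$ \emph{$\eps$-persistent} if there is a state $\omega^-$ on $RA$ with marginal $\rho_A$ such that
\[
|I(R;A)_{\omega^-}-I(R;B)_\omega|\leq\eps
\]
and either $\omega=\Lambda(\omega^-)$ or $\omega^-=\mc P(\omega)$. The next lemma holds for every link. Its proof is in the spirit of the interpolation proofs of approximate recoverability \cite{JRSWW18}.

\begin{lemma}\label{lem:energy}
If $\omega$ is $\eps$-persistent, then $\mc E(\sqrt{\omega^-},\sqrt\omega)\leq2\eps$.
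\end{lemma}

\begin{proof}
Suppose that $\omega=\Lambda(\omega^-)$. With powers taken on supports, let
\[
\varphi(z)=\Tr\big[\rho_B^{-z}\omega^{2z}\rho_B^{-z}\,\Lambda\big(\rho_A^z(\omega^-)^{1-2z}\rho_A^z\big)\big].
\]
This function is entire and bounded on the strip. On $\operatorname{Re}z=0$ we have $|\varphi|\leq1$ because $\Lambda$ contracts the trace norm. On $\operatorname{Re}z=\frac12$ the same bound holds because $\mc P^\dagger$ contracts the operator norm.

If $\Pi$ projects onto the support of $\omega$, then $\Lambda^\dagger(\Pi)\omega^-=\omega^-$. It follows that $\varphi(0)=1$ and
\[
\varphi'(0)=2I(R;B)_\omega-2I(R;A)_{\omega^-}\geq-2\eps .
\]
Apply \eqref{eq:poisson} to $u=1-\operatorname{Re}\varphi\geq0$. Since $P_a^\pm\geq\frac12\sin(2\pi a)P_{1/4}^\pm$, we get $u(a)\geq\frac12\sin(2\pi a)\,u(\frac14)$. Dividing by $a$ and letting $a\downarrow0$ gives $u(\frac14)\leq2\eps/\pi$. By \eqref{eq:KMS}, $\mc E(\sqrt{\omega^-},\sqrt\omega)=2u(\frac14)\leq2\eps$.

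If $\omega^-=\mc P(\omega)$, apply the same argument to $\mc P$. Its map $\mc K$ is the adjoint of that of $\Lambda$, so the right side of \eqref{eq:KMS} is unchanged.
\end{proof}

To any state $\omega$ on $RB$ with full-rank marginal $\rho$ on $B$, we associate the Hermitian \emph{readout operator}
\begin{equation}\label{eq:x}
x=\int p(r)\,\rho^{-1/4+ir}\sqrt\omega\,\rho^{-1/4-ir}\,dr,
\end{equation}
where $p(r)=\pi^{-1/2}e^{-r^2}$. Since $p$ is even, the readout operator of $\bar\omega$ is $\bar x$.

Decompose $Y=\sqrt\omega$ as a finite orthogonal sum $\sum_\lambda Y_\lambda$ with $\rho^zY_\lambda\rho^{-z}=e^{z\lambda}Y_\lambda$. Then $Y_\lambda^\dagger=Y_{-\lambda}$, and
\begin{equation}\label{eq:xrho}
x\sqrt\rho=\sum_\lambda e^{-(\lambda^2+\lambda)/4}Y_\lambda=\int p(r-\tfrac i4)\,Y(r)\,dr .
\end{equation}
Every readout operator satisfies
\begin{equation}\label{eq:xbounds}
\Tr_Rx^2\leq4I,\qquad\Tr_R[x\sqrt\rho\,x]\leq\sqrt\rho .
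\end{equation}
For the first bound, note that each $w=Y(r)\rho^{-1/2}$ has $\Tr_Rw^\dagger w=I$, and apply the triangle inequality to \eqref{eq:xrho} with $|p(r-i/4)|=e^{1/16}p(r)$. For the second, write \eqref{eq:x} as $x=\int p(r)k_r\,dr$. Then $x\sqrt\rho\,x\leq\int p(r)k_r\sqrt\rho\,k_r\,dr$ by convexity, and $\Tr_R[k_r\sqrt\rho\,k_r]=\sqrt\rho$.

\begin{lemma}\label{lem:readout}
Consider a link with $Q(\Lambda)=0$ and $\rho=\rho_B$. Let $x$ be the readout operator of an $\eps$-persistent state $\omega$ on $RB$. Then:

(i) $\Tr[\rho_A\nu(x(v))]\leq\kappa\eps$ whenever $|v|\leq1$.

(ii) $\|x\sqrt\rho-\sqrt\omega\|_2^2\leq\kappa\eps$ and $\|x\sqrt\rho\|_2^2\geq1-\kappa\eps$.

(iii) $\|[x,\sqrt\sigma]\|_2^2\leq\kappa\eps$ for every $\eps$-persistent state $\sigma$ on $R'B$, where $R'$ is a separate reference.
\end{lemma}

\begin{proof}
Put $\widehat N(X)=\int\beta(r)N(X(r))\,dr$. Lemma~\ref{lem:energy} gives $\widehat N(Y)\leq2\eps$.

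(i) For $|v|\leq1$ we have $|p(r-v-i/4)|\leq\kappa\beta(r)$. By \eqref{eq:xrho} and the Cauchy--Schwarz inequality, $N(x(v)\sqrt\rho)\leq\kappa\widehat N(Y)$. Now use \eqref{eq:Nnu}.

(ii) We show that $Y$ is concentrated on small $\lambda$. Let $y$ be the unique solution of $y\sqrt\rho+\sqrt\rho\,y=2Y$, which is Hermitian. With $a_\lambda=e^{\lambda/2}$,
\[
y\sqrt\rho=\sum_\lambda\frac{2Y_\lambda}{1+a_\lambda},\qquad[y,\sqrt\rho]=-2\sum_\lambda\tanh(\tfrac\lambda4)Y_\lambda .
\]
The Fourier transform of $\beta$ at $\lambda-\mu$ is $2\sqrt{a_\lambda a_\mu}/(a_\lambda+a_\mu)$. Writing $N(\cdot,\cdot)$ for the sesquilinear form of $N$, we find
\begin{gather*}
\widehat N(Y)-\tfrac14\widehat N(y\sqrt\rho)=\sum_{\lambda,\mu}c_{\lambda\mu}N(Y_\lambda,Y_\mu),\\
c_{\lambda\mu}=\frac{2\sqrt{a_\lambda a_\mu}}{(1+a_\lambda)(1+a_\mu)}\Big(1+\frac{a_\lambda a_\mu}{a_\lambda+a_\mu}\Big).
\end{gather*}
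The Cauchy matrix with entries $1/(a_\lambda+a_\mu)$ is positive semidefinite, and hence so is $(c_{\lambda\mu})$. The sum is therefore nonnegative, and $\widehat N(y\sqrt\rho)\leq8\eps$.

Apply Lemma~\ref{lem:unc} with $L=y(r)$ and $\tau=\rho_A$, and average over $r$ with weight $\beta$. The left side does not depend on $r$, and so
\[
\sum_\lambda\tanh^2(\lambda/4)\,\|Y_\lambda\|_2^2\leq80\eps .
\]
The first claim follows from \eqref{eq:xrho}, because $|e^{-(\lambda^2+\lambda)/4}-1|\leq\kappa|\tanh(\lambda/4)|$. For the second, $\|Y_\lambda\|_2=\|Y_{-\lambda}\|_2$ gives
\[
\|x\sqrt\rho\|_2^2=\sum_\lambda e^{-\lambda^2/2}\cosh(\lambda/2)\,\|Y_\lambda\|_2^2,
\]
and $e^{-\lambda^2/2}\geq1-\kappa\tanh^2(\lambda/4)$.

(iii) We turn the matrix elements of $\sqrt{\sigma^-}$ into channel inputs. Expand $\sqrt{\sigma^-}=\sum_je_j\otimes S_j^-$ and $\sqrt\sigma=\sum_je_j\otimes S_j$ in an orthonormal basis of Hermitian operators on $R'$. Then $\sum_j(S_j^-)^2=\rho_A$, and $\sum_j\mc E(S_j^-,S_j)\leq2\eps$ by Lemma~\ref{lem:energy}.

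Replace each pair $(S_j^-,S_j)$ by the pair of its positive parts and the pair of its negative parts. Call the resulting pairs of positive operators $(F_i^-,F_i)$. As in the theory of Dirichlet forms \cite{Cip97}, this does not increase the sum of the quantities \eqref{eq:KMS}, because the positivity of $\mc K$ makes the cross terms that are dropped nonnegative. Thus
\[
\sum_i(F_i^-)^2=\rho_A,\qquad\sum_i\mc E(F_i^-,F_i)\leq2\eps .
\]
Choose $v\in[0,1]$ with $\sum_i\Gamma(F_i^-(v),F_i(v))\leq\kappa\eps$, and put $\tau_i=F_i^-(v)^2$, so that $\sum_i\tau_i=\rho_A$. Applying \eqref{eq:AY} to the block rows $(V_eF_i^-(v))_e$ and $(F_i(v)W_e^\dagger)_e$ gives
\[
\sum_i\|\sqrt{\Lambda(\tau_i)}-F_i(v)\|_2^2\leq\kappa\eps .
\]
By Lemma~\ref{lem:unc} and (i),
\[
\sum_i\|[x(v),\sqrt{\Lambda(\tau_i)}]\|_2^2\leq40\Tr[\rho_A\nu(x(v))]\leq\kappa\eps .
\]
By \eqref{eq:xbounds}, $\|[x(v),\xi]\|_2\leq4\|\xi\|_2$ for all $\xi$ on $B$. Hence $\sum_i\|[x,F_i]\|_2^2=\sum_i\|[x(v),F_i(v)]\|_2^2\leq\kappa\eps$. Finally,
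\[
\|[x,\sqrt\sigma]\|_2^2=\sum_j\|[x,S_j]\|_2^2\leq2\sum_i\|[x,F_i]\|_2^2 .\qedhere
\]
\end{proof}

\section{From commutation to separability}

Let $\sigma$ be a state on $DD'$ with full-rank marginals $\rho$ and $\rho'$. Let $\omega_{RD}$ and $\omega'_{R'D'}$ extend these marginals, and let $x$ and $x'$ be their readout operators. Put $w=\sqrt\omega\,\rho^{-1/2}$ and $w'=\sqrt{\omega'}\rho'^{-1/2}$, and define the state
\begin{equation}\label{eq:theta}
\theta_{RR'}=\Tr_{DD'}[(w^\dagger w\otimes w'^\dagger w')\sigma].
\end{equation}

\begin{lemma}\label{lem:sep}
Suppose that
\[
\|x\sqrt\rho-\sqrt\omega\|_2^2,\quad1-\|x\sqrt\rho\|_2^2,\quad\|[x,\sqrt\sigma]\|_2^2
\]
are all at most $\eps$, and likewise for $x',\rho',\omega'$. Then $\Delta(\theta,\SEP)^2\leq148\eps$.
\end{lemma}

\begin{proof}
For Hermitian $M$ on $RR'$, define a map on operators on $DD'$ by
\[
\mc T_M(S)=\Tr_{RR'}[M\,xx'Sxx'].
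\]
We bound $\langle\sqrt\sigma,\mc T_M(\sqrt\sigma)\rangle$ from both sides. Note that $\mc T_I=\mc X\otimes\mc X'$, where $\mc X(S)=\Tr_R[xSx]$. The map $\mc X$ is self-adjoint and positive, and $\mc X(\sqrt\rho)\leq\sqrt\rho$ by \eqref{eq:xbounds}. Its spectral radius, and hence its norm, is thus at most one. The same holds for $\mc X'$.

\emph{Upper bound.} This step adapts the power argument of \cite[Theorem~3.1]{Yang26}. Let $M\geq0$, and let $x_{ab}$ be the blocks of $x$ in a basis of $R$. The two maps
\[
S\mapsto xSx,\qquad S\mapsto\sum_{a,a',b}|a\rangle\langle a'|\otimes x_{ab}^\dagger Sx_{a'b}
\]
are completely positive, and each reduces to $\mc X$ when $R$ is traced out. The map $\mc T_M$ applies the first of them on each side and contracts $RR'$ with $M$. Its adjoint applies the second on each side and contracts with $\bar M$. With $S_0=\sqrt\rho\otimes\sqrt{\rho'}$, it follows that
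\[
\langle S_0,(\mc T_M^\dagger\mc T_M)^m(S_0)\rangle=\Tr[(M\otimes\bar M)^{\otimes m}(\alpha\otimes\alpha')]
\]
for positive operators $\alpha$ on $R^{\otimes2m}$ and $\alpha'$ on $R'^{\otimes2m}$. Here $\Tr\alpha=\langle\sqrt\rho,\mc X^{2m}(\sqrt\rho)\rangle\leq1$, and likewise $\Tr\alpha'\leq1$. By \eqref{eq:mult}, the right side is at most $h(M^2)^m$.

Since $S_0$ is positive definite and $(\mc T_M^\dagger\mc T_M)^m$ is a positive map, the left side bounds the norm of this map up to a factor independent of $m$. Taking $m$th roots gives $\|\mc T_M\|_{2\to2}^2\leq h(M^2)$. For $M=I+Z$ with $-I\leq Z\leq I$, we conclude that
\begin{equation}\label{eq:upper}
\langle\sqrt\sigma,\mc T_{I+Z}(\sqrt\sigma)\rangle\leq1+h(Z+Z^2/2).
\end{equation}

\emph{Lower bound.} We have
\[
\langle\sqrt\sigma,\mc X(\sqrt\sigma)\rangle=\|x\sqrt\rho\|_2^2-\tfrac12\|[x,\sqrt\sigma]\|_2^2\geq1-\tfrac32\eps,
\]
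and similarly for $\mc X'$. The operator $(\id-\mc X)\otimes(\id-\mc X')$ is positive semidefinite, so $\langle\sqrt\sigma,\mc T_I(\sqrt\sigma)\rangle\geq1-3\eps$.

Next put $\Xi=xx'\sqrt\sigma$ and $\Xi_0=ww'\sqrt\sigma$, so that $\theta=\Tr_{DD'}\Xi_0^\dagger\Xi_0$. From $xx'-ww'=w'(x-w)+x(x'-w')$ and \eqref{eq:xbounds}, we get $\|\Xi-\Xi_0\|_2\leq3\sqrt\eps$. The Leibniz rule gives $\|\Xi-\Xi^\dagger\|_2\leq4\sqrt\eps$. Thus $\Xi^\dagger$ is within $3\sqrt\eps$ of $\Xi_0^\dagger$ and within $7\sqrt\eps$ of $\Xi_0$. Using $\|\Xi_0Z\|_2^2=\Tr Z^2\theta$, we obtain
\begin{align*}
\langle\sqrt\sigma,\mc T_Z(\sqrt\sigma)\rangle&=\Tr[Z\,\Xi^\dagger\Xi^\dagger]\\
&\geq\Tr Z\theta-10\sqrt{\eps\Tr Z^2\theta}-21\eps\\
&\geq\Tr Z\theta-\tfrac12\Tr Z^2\theta-71\eps .
\end{align*}

\emph{Conclusion.} Combining these bounds with \eqref{eq:upper} shows that, for all $-I\leq Z\leq I$,
\[
\min_{\tau\in\SEP}\big\{\Tr Z(\theta-\tau)-\tfrac12\Tr Z^2(\theta+\tau)\big\}\leq74\eps .
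\]
The expression in braces is concave in $Z$ and affine in $\tau$. By the minimax theorem, one separable $\tau$ works for all $Z$.

Let $\{\Pi_i\}$ be a measurement attaining $f(\theta,\tau)$, with outcome distributions $p_i$ and $q_i$. Take $Z=\sum_iz_i\Pi_i$, where $z_i=(p_i-q_i)/(p_i+q_i)$ and $0/0=0$. Since $Z^2\leq\sum_iz_i^2\Pi_i$,
\[
148\eps\geq\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}\geq\sum_i(\sqrt{p_i}-\sqrt{q_i})^2=\Delta(\theta,\tau)^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume $T\geq2$. Fix a full-rank state $\rho_0$ on $B_0$, put $\rho_t=\Lambda_t(\rho_{t-1})$, and restrict each $B_t$ to the support of $\rho_t$. This preserves the hypotheses and makes each $\Lambda_t$ a link, with Petz channel $\mc P_t$. For $s\leq t$, define a state on $\bar B_sB_t$ by
\[
\omega^{s,t}=(\id\otimes\Lambda_t\circ\cdots\circ\Lambda_{s+1})(\proj{\sqrt{\rho_s}}),
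\]
and let $I_{s,t}$ be its mutual information. By Lemma~\ref{lem:diamond}, it suffices to show that $\Delta(\omega^{0,T},\SEP)^2\leq\kappa(\ln d)/T$.

The identity $\sqrt{\rho_B}W_e^\dagger=V_e\sqrt{\rho_A}$ gives $\omega^{s-1,t}=(\bar{\mc P}_s\otimes\id)(\omega^{s,t})$. Consequently, for link $u$ and $s<u\leq t$,
\begin{equation}\label{eq:persist}
\begin{aligned}
\omega^{s,u}&\ \text{is }(I_{s,u-1}-I_{s,u})\text{-persistent},\\
\overline{\omega^{u,t}}&\ \text{is }(I_{u,t}-I_{u-1,t})\text{-persistent}.
\end{aligned}
\end{equation}
Both differences are nonnegative by data processing. Let $x_u$ be the readout operator of $\omega^{0,u}$, and let $x'_u$ be that of $\overline{\omega^{u,T}}$, both with respect to $B_u$.

For suitable $s\leq t$, we will apply Lemma~\ref{lem:sep} with
\[
D=\bar B_s,\quad D'=B_t,\quad\omega=\overline{\omega^{0,s}},\quad\omega'=\overline{\omega^{t,T}} .
\]
The readout operators are then $\bar x_s$ and $x'_t$. The operators $w^\dagger w$ and $w'^\dagger w'$ are the transposed Choi operators of
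\[
\mc G=\bar{\mc P}_1\circ\cdots\circ\bar{\mc P}_s,\qquad\mc H=\Lambda_T\circ\cdots\circ\Lambda_{t+1}.
\]
Hence, for every $\sigma$ with marginals $\bar\rho_s$ and $\rho_t$, the state \eqref{eq:theta} satisfies
\begin{equation}\label{eq:ends}
\bar\theta=(\mc G\otimes\mc H)(\sigma).
\end{equation}
Complex conjugation does not change the distance from $\SEP$.

\emph{Hypothesis (a).} Let $m=\lfloor T/2\rfloor$, and consider
\begin{align*}
\eps={}&(I_{0,s-1}-I_{0,s})+(I_{s,t}-I_{s-1,t})\\
&+(I_{t,T}-I_{t-1,T})+(I_{s,t-1}-I_{s,t}).
\end{align*}
Average this over $1\leq s\leq m$ and $m<t\leq T$. The first two terms telescope in $s$, the last two telescope in $t$, and all mutual informations lie in $[0,2\ln d]$. Some pair $(s,t)$ therefore has $\eps\leq8(\ln d)/m$.

Take $\sigma=\omega^{s,t}$. By \eqref{eq:persist}, both $\omega^{0,s}$ and $\bar\sigma$ are $\eps$-persistent for link $s$, and both $\overline{\omega^{t,T}}$ and $\sigma$ are $\eps$-persistent for link $t$. Apply Lemma~\ref{lem:readout}(ii) and (iii) at both links, and conjugate the conclusions at link $s$. This verifies the hypotheses of Lemma~\ref{lem:sep} with $\kappa\eps$ in place of $\eps$. By \eqref{eq:ends}, $\bar\theta=\omega^{0,T}$, which proves the claim.

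\emph{Hypothesis (b).} Now only $I_{0,u}$ and $I_{u,T}$ are bounded by $2\ln d$. By telescoping, some link $u$ has
\[
\eps=(I_{0,u-1}-I_{0,u})+(I_{u,T}-I_{u-1,T})\leq\frac{4\ln d}{T}.
\]
Take $s=t=u$, and write $\Lambda,\mc P,\rho_A,\rho_B$ for the data of this link. Since $Q(\Lambda\otimes\bar\Lambda)=0$ implies $Q(\Lambda)=0$, Lemma~\ref{lem:readout} applies to $x_u$ and $x'_u$.

Put $X=\sqrt{\omega^{0,u-1}}$ and $Y=\sqrt{\omega^{0,u}}$. By Lemma~\ref{lem:energy}, there is a $v\in[0,1]$ with
\begin{equation}\label{eq:goodv}
\sum_e\|V_eX(v)-Y(v)W_e^\dagger\|_2^2\leq\kappa\eps .
\end{equation}
The adjoints of the two families in \eqref{eq:goodv} purify $X(v)^2$ and $\mc P(Y(v)^2)$. The rotated Petz channel $\mc P^v(S)=\rho_A^{-iv}\mc P(S(v))\rho_A^{iv}$ therefore satisfies $\Delta(\mc P^v(\omega^{0,u}),\omega^{0,u-1})^2\leq\kappa\eps$. Take
\[
\sigma=(\id\otimes\Lambda\circ\mc P^v)(\proj{\sqrt{\rho_B}}).
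\]
Its marginals are $\bar\rho_B$ and $\rho_B$. By \eqref{eq:ends}, $\bar\theta=(\mc H\circ\Lambda\circ\mc P^v)(\omega^{0,u})$, and so $\Delta(\bar\theta,\omega^{0,T})^2\leq\kappa\eps$.

It remains to bound the two commutators in Lemma~\ref{lem:sep}. The state $\sigma$ is the sum over $e,e'$ of the rank-one operators formed from the vectors $|V_{e'}\rho_A^{1/2-iv}V_e^\dagger\rho_B^{iv}\rangle$. Thus $\sigma=\bar U\sigma_0\bar U^\dagger$, where $U=\rho_B^{-iv}$, $\bar U$ acts on $\bar B$, and
\[
\sigma_0=(\bar\Lambda\otimes\Lambda)(\proj{\rho_A^{1/2-iv}}).
\]
The input here has marginals $\bar\rho_A$ and $\rho_A$. Lemma~\ref{lem:unc} for the zero-capacity channel $\bar\Lambda\otimes\Lambda$ gives
\begin{align*}
\|[\bar x_u,\sqrt\sigma]\|_2^2&=\|[\overline{x_u(v)},\sqrt{\sigma_0}]\|_2^2\leq40\Tr[\rho_A\nu(x_u(v))],\\
\|[x'_u,\sqrt\sigma]\|_2^2&=\|[x'_u,\sqrt{\sigma_0}]\|_2^2\leq40\Tr[\rho_A\nu(x'_u)].
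\end{align*}
Both are at most $\kappa\eps$ by Lemma~\ref{lem:readout}(i). Lemma~\ref{lem:sep} and the triangle inequality complete the proof. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:ext} and~\ref{thm:rate}}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
We use the chain-rule argument of \cite{BCY11} twice. Write $\Lambda_1:A\to M$ and $\Lambda_2:M\to B$, and let $G$ purify the input.

Record the classical part $J$ of $A$, and apply the extension of $\Lambda_1$ to obtain $M_1,\dots,M_k$. Then $I(G;M_1\cdots M_k|J)\leq2\ln d$. For some $j$, the system $G'=JM_1\cdots M_{j-1}$ therefore satisfies $I(G;M_j|G')\leq2(\ln d)/k$.

Record the classical part $J'$ of $M_j$, and apply the extension of $\Lambda_2$ to $M_j$ to obtain copies $B^1,\dots,B^k$ of the output. Then $I(GG';B^1\cdots B^k|J')\leq2\ln d$. For some $i$, the system $B'=J'B^1\cdots B^{i-1}$ satisfies $I(GG';B^i|B')\leq2(\ln d)/k$.

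Since $B'$ was produced from $M_j$ alone,
\begin{multline*}
I(GG';B^iB')-I(G';B')\\=I(GG';B^i|B')+I(G;B'|G')\leq\frac{4\ln d}{k}.
\end{multline*}
The marginal on $GB^i$ is the output of $\Lambda_2\circ\Lambda_1$. Now apply \eqref{eq:yang} and Lemma~\ref{lem:diamond}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By convexity of $E_{\rm sq}$, we may assume that the input is pure with Schmidt rank at most $d$. After restricting to supports, we are in the setting of Appendix~\ref{app:main} with $G=\bar B_0$. Choose a link $u$ with $I_{0,u-1}-I_{0,u}\leq\eps=2(\ln d)/T$. Lemma~\ref{lem:energy} needs no assumption on the capacity, so \eqref{eq:goodv} holds for some $v$.

As in \cite{HW08}, we feed an entangled state to the channel and its conjugate. Take the input $|X\rho_A^{-iv}\rangle$ on $\bar G\bar AGA$, and keep $F=G\bar G$ as the reference. The output has marginal $\omega^{0,u}$ on $GB$. Therefore
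\begin{align*}
Q(\Lambda\otimes\bar\Lambda)&\geq-S(F|B\bar B)=I(F;B|\bar B)-S(F|\bar B)\\
&\geq2E_{\rm sq}(G;B_u)-S(F|\bar B).
\end{align*}
Taking adjoints in \eqref{eq:goodv} and multiplying by $\rho_A^{-iv}$ on the left gives
\[
\sum_e\|X\rho_A^{-iv}V_e^\dagger-\rho_A^{-iv}W_eY(v)\|_2^2\leq\kappa\eps .
\]
The operators $\rho_A^{-iv}W_e$ are Kraus operators of a channel. Hence the output marginal on $F\bar B$ is within trace distance $\kappa\sqrt\eps$ of the corresponding marginal of $|Y(v)\rangle$. In this pure state, $S(F|\bar B)=S(B)-S(\bar B)=0$. The continuity bound of \cite{Win16} now gives $S(F|\bar B)\leq\kappa\sqrt\eps\ln d+2\ln2$ for the output. Finally, $E_{\rm sq}(G;B_T)\leq E_{\rm sq}(G;B_u)$.
\end{proof}

\section{Proofs of the corollaries}

We use two standard facts. Forward classical communication does not increase the quantum capacity \cite{BKN00}. At every rate below capacity, there are codes whose diamond-norm error decays exponentially in $n$ \cite{KW04}.

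By the first fact and data processing, one round $\Lambda_t$ of a memory satisfies $Q(\Lambda_t)\leq nQ(\mc N)$ and $Q(\Lambda_t\otimes\bar\Lambda_t)\leq nQ(\mc N\otimes\bar{\mc N})$, even with classical assistance. An encoder and a decoder can be absorbed into the first and last rounds, which justifies the remark after Corollary~\ref{cor:life}.

\begin{proof}[Proof of Corollary~\ref{cor:life}]
For (i), store half of a Bell pair in a code with error $e^{-c'n}$, decoding and re-encoding in every round. A separable two-qubit state has overlap at most $1/2$ with a Bell pair, so $\delta(\mc M_T)\geq\frac12-Te^{-c'n}$.

Part (ii) is Theorem~\ref{thm:main}(a) with $d=q^n$.

For (iii), put $\ell=\lfloor T/2\rfloor$. Applying the two-output extensions along a binary tree shows that any $\ell$ consecutive rounds form a $2^\ell$-extendible channel. By Theorem~\ref{thm:ext}, $\delta(\mc M_T)\geq1/4$ forces $2^\ell\leq256\,n\ln q$, which is the upper bound.

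For the lower bound, erasure noise on a memory cell is $\mc N(X)=\frac12X+\frac12\Tr[X]\proj{e}$, where the cell consists of a qubit and the flag state $|e\rangle$. Store $n$ Bell-pair halves without correction for $\lfloor\log_2n\rfloor$ rounds. At least one survives with probability $p\geq1-1/e$. Perform a Bell-projector test on the first survivor, and accept with probability $1/2$ if there is none. The acceptance probability is $(1+p)/2$, against at most $1/2$ for a separable state. Hence $\delta\geq p/2>1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:key}]
For real $\mc N$, Theorem~\ref{thm:rate} with $d=q^n$ gives
\[
\frac{K_{\mc N}(n,T)}{n}\leq Q(\mc N)+\kappa\sqrt{\frac{n(\ln q)^3}{T}}+\frac1n .
\]
Conversely, at any rate below $Q(\mc N)$, repeated decoding and re-encoding preserves a maximally entangled state up to an error $T_ne^{-c'n}\to0$. The hashing inequality \cite{DW05} and continuity of the coherent information show that the distillable key attains this rate.
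\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rep}]
The Kraus operators of an LOCC protocol are products over the stations. By convexity, it suffices to treat the state produced by one such product. Each intermediate station then contracts its two systems with a positive operator. Each end station applies a filter, followed by an isometry that we may ignore.

Regard the $j$th link state as the Choi operator of a completely positive map. Compose this map with the contraction at the next station, or with the final filter, to obtain a completely positive map $\Psi_j$. The Choi operator of $\Psi_j$ arises from the link state by a local completely positive map, so it is undistillable. The end-to-end state is proportional to $(\id\otimes\Psi_T\circ\cdots\circ\Psi_1)(\psi)$ for some pure state $\psi$.

Set $g_T=I$ and $g_{j-1}=\Psi_j^\dagger(g_j)$. Then
\[
\Lambda_j(X)=g_j^{1/2}\,\Psi_j(g_{j-1}^{-1/2}Xg_{j-1}^{-1/2})\,g_j^{1/2}
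\]
is a channel from the support of $g_{j-1}$ to the support of $g_j$. It satisfies $\Lambda_j(g_{j-1}^{1/2}Xg_{j-1}^{1/2})=g_j^{1/2}\Psi_j(X)g_j^{1/2}$ for all $X$, because the Kraus operators of the right side vanish on the kernel of $g_{j-1}$. The normalized end-to-end state is thus an output of $\id\otimes\Lambda_{[T]}$.

The Choi state of $\Lambda_j$ is again undistillable. Any output of $\id\otimes\Lambda_j^{\otimes m}$ on a pure input can be obtained from $m$ copies of this Choi state by a local filter. By the hashing inequality, no such output has positive coherent information. Hence $Q(\Lambda_j)=0$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\end{document}
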